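\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,setspace,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Tests}{\mathscr{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rea}{Re}

\begin{document}
\onehalfspacing

\title{The Exact Size--Power Frontier for the Mean of a Gaussian ARMA Process:\\ The Logarithmic Cost of Root Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
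Tests for the mean of a time series trade accuracy of the Type 1 error rate against power. We find this tradeoff, over all tests and with its exact asymptotic constant, for a scalar Gaussian ARMA$(p,q)$ process whose inverse roots have modulus at most a fixed, known $\rho<1$. Power is measured by deficiency, the number of observations lost relative to a test that knows the spectrum. Suppose the Type 1 error rate must be within $\tau$ of $\alpha$ throughout the model, where $\tau=o(T^{-1/2})$ and $\log(1/\tau)=T^{o(1)}$. The minimax deficiency is then bounded for pure autoregressions and pure moving averages, but for every mixed model it is asymptotic to $z^2\nu\log\{1/(\tau\sqrt T)\}$. Here $z$ is the two-sided normal critical value, $\nu=1/\log(1/\rho)$ if $\min(p,q)\ge2$, and $\nu$ is given by an elliptic integral if $\min(p,q)=1$. Among tests of level $\alpha$ in a mixed model, the minimax loss is asymptotic to $\frac12z^2\nu\log T$ observations, and the least possible loss at white noise is half of that. The cause is near cancellation of autoregressive and moving average roots. A loss of the order incurred by a logarithmic bandwidth is therefore unavoidable even for ARMA(1,1). For $\tau$ of order $1/T$, a suitably tuned and calibrated zero lugsail test is within a constant factor of the best test in every mixed model. The frontier itself is attained by a lag window built from a Blaschke product and completed by a fitted ARMA remainder.
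\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

Inference on the mean of a stationary series, in econometrics as in simulation output analysis, depends on the long run variance (LRV)
\[
\Omega=\sum_{h=-\infty}^{\infty}\gamma_h ,
\]
where $\gamma_h$ is the autocovariance at lag $h$. A spectral variance (SV) estimator replaces this sum by $\sum_h\kappa(h/M)\hat\gamma_h$, with a kernel $\kappa$ and a truncation lag $M=bT$ for a sample of size $T$. A short window leaves bias, which distorts the Type 1 error rate. A long window adds noise. Fixed-smoothing critical values account for that noise \citep{kiefer2005,jansson2004}, but it still costs power.

\citet{sun2008} and \citet{sun2014} chose the bandwidth to balance these two errors. \citet{lazarus2021} obtained the size--power frontier of positive semidefinite kernel and orthonormal series tests. On their frontier a size distortion $\tau$ goes with a power loss of order $\tau^{-1/2}/T$. Flat-top kernels \citep{politis1995} and lugsail kernels \citep{vats2022} are not subject to this bound, because they give up positive semidefiniteness.

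Our starting point is the bandwidth rule of \citet{kurtz2026} for zero lugsail kernels. They approximate the autocovariances omitted by the window with an AR(1) model. They then select the shortest window whose approximate Type 1 error rate is within a tolerance $\tau\asymp1/T$ of $\alpha$. The resulting truncation lag is of order $\log T$, so the test in effect gives up a multiple of $\log T$ observations. Their simulations use autoregressive and ARMA(1,1) errors.

That rule combines a nonparametric estimator with a parametric model for its bias, and this raises a question. If a low order ARMA model can be trusted, is it necessary to give up $\log T$ observations? Classical theory suggests that it is not. Estimating finitely many regular covariance parameters changes size and power only at order $1/T$ \citep{rothenberg1984}, which is a bounded deficiency in the sense of \citet{hodges1970}. One would therefore expect a test based on a fitted ARMA model to beat the kernel test by an unbounded factor.

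We show that this expectation fails in every mixed ARMA model, and we determine the best possible performance. The setting is a scalar Gaussian location model with ARMA$(p,q)$ errors whose inverse roots are bounded in modulus by a fixed, known $\rho<1$. There are three main results.

First, we obtain the size--power frontier over all tests. Let $\tau=o(T^{-1/2})$ and $\log(1/\tau)=T^{o(1)}$. Among tests whose Type 1 error rate is within $\tau$ of $\alpha$ on the whole model, the minimax deficiency is bounded if $\min(p,q)=0$. Otherwise it is asymptotic to
\begin{equation}\label{eq:intro}
z^2\,\nu_k(\rho)\,\log\frac1{\tau\sqrt T},\qquad
\nu_1(\rho)=\frac{4\,\mathrm{AGM}(1,\rho^2)}{\pi(1-\rho^2)},\qquad
\nu_2(\rho)=\frac1{\log(1/\rho)} .
\end{equation}
Here $k=\min(p,q,2)$, $z$ is the two-sided normal critical value, and AGM is the arithmetic--geometric mean. The lower bound already holds when the errors are white noise. In particular, a test with bounded deficiency at white noise has size distortion of order at least $T^{-1/2}$ somewhere in the ARMA(1,1) model.

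Second, we treat tests whose Type 1 error rate never exceeds $\alpha$ in a mixed model. Their minimax loss is asymptotic to $\frac12z^2\nu_k(\rho)\log T$ observations. If only the power at white noise matters, the smallest possible loss is asymptotic to $\frac14z^2\nu_k(\rho)\log T$.

Third, we construct the LRV estimator that attains \eqref{eq:intro}. It uses an ARMA fit to estimate the bias of a lag window and to remove it. For $k=2$ the window is a truncated kernel. For $k=1$ it is generated by a Blaschke product and, like a lugsail kernel, has weights above one. For $\tau\asymp1/T$ we also show that the Bartlett zero lugsail kernel is within a constant factor of the frontier in every mixed model. This requires a calibrated critical value and about twice the truncation lag proposed by \citet{kurtz2026}.

Several other lines of work are related. \citet{dou2024} derives finite sample optimal tests in the Gaussian location model under a bound on persistence. \citet{muller2014} and \citet{preinerstorfer2016} study the difficulties created by roots near one, which our model excludes. Root cancellation is known to make inference on the ARMA coefficients nonstandard at first order \citep{andrewsploberger1996,andrewscheng2012}. The mean remains regular at first order, and we are not aware of earlier work on the second order effect found here. \citet{doss1989}, \citet{liubrown1993} and \citet{hirano2012} show that in irregular problems bias cannot be removed at bounded variance, and \citet{low1995} gives bias--variance frontiers over convex parameter sets. Our result is a quantitative counterpart for tests in a nonconvex, finite dimensional model. The technical ideas we borrow are credited where they are used.

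Section~\ref{sec:model} sets out the model and defines deficiency. Section~\ref{sec:estimators} introduces the estimators and bounds the errors of the associated tests. Section~\ref{sec:limiting} states the lower bound and the frontiers. Section~\ref{sec:bandwidth} draws the consequences for bandwidth choice, and Section~\ref{sec:discussion} evaluates the constants and discusses the scope of the results. All proofs are in the Appendix.

\section{Model, Assumptions, and Test}\label{sec:model}

We observe $y_t=\theta+u_t$ for $t=1,\dots,T$ and test $H_0:\theta=0$ against $H_A:\theta\ne0$. The spectrum of $\{u_t\}$ is $f(\lambda)=\sum_h\gamma_he^{ih\lambda}$, so that $\Omega=f(0)$.

\begin{assumption}\label{as:model}
The integers $p,q\ge0$ and the number $\rho\in(0,1)$ are fixed. The process $\{u_t\}$ is stationary, Gaussian and centered, and its spectrum lies in the class $\F=\F_{p,q}(\rho)$ of functions
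\[
f(\lambda)=\sigma^2\,\frac{\prod_{j=1}^q|1-\vartheta_je^{i\lambda}|^2}{\prod_{j=1}^p|1-a_je^{i\lambda}|^2},
\qquad \sigma>0,\quad |a_j|\le\rho,\quad|\vartheta_j|\le\rho ,
\]
where each of the lists $(a_j)$ and $(\vartheta_j)$ is closed under complex conjugation.
\end{assumption}

Assumption~\ref{as:model} is in force throughout. Inverse roots may vanish or coincide, so $\F$ contains all models of lower order. By continuity, removing the exactly cancelling parameter values would not change any worst case error rate below.

For an even function $g$, let $g_h$ be its Fourier coefficients and $\Sigma_g=(g_{t-s})_{t,s\le T}$ its Toeplitz matrix. The norms $\|g\|_2$ and $\|g\|_\infty$ refer to the measure $d\lambda/2\pi$ on $[-\pi,\pi]$. Let $\one$ be the vector of ones, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix $\alpha\in(0,1)$ and $\delta>0$, and put $z_a=\Phi^{-1}(1-a/2)$ and $z=z_\alpha$. We write $\E_f$ and $\Prob_f$ for expectation and probability under $H_0$ with spectrum $f$.

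If $f$ were known we would use the generalized least squares (GLS) statistic
\[
Z=\frac{\sqrt T\,\hat\theta_{GLS}}{\sqrt{v_f}},\qquad
\hat\theta_{GLS}=\frac{\one'\Sigma_f^{-1}y}{\one'\Sigma_f^{-1}\one},\qquad
v_f=\frac{T}{\one'\Sigma_f^{-1}\one}.
\]
Under $H_0$ it is standard normal. It is uncorrelated with the residuals $y-\bar y\one$, and hence independent of them.

A \emph{test} is any measurable $\psi:\mathbb R^T\to[0,1]$. Its Type 1 error rate is $\alpha_f(\psi)=\E_f\psi$. Its power $\pi_f(\psi)$ is the average of its rejection probabilities at the two local alternatives $\theta=\pm\delta\sqrt{v_f/T}$. Thus
\[
\pi_f(\psi)=\E_f\{\psi\Lambda(Z)\},\qquad\Lambda(x)=e^{-\delta^2/2}\cosh(\delta x).
\]
The oracle test $1\{|Z|>z_a\}$ has Type 1 error rate $a$ and power $\beta(a)=\Phi(\delta-z_a)+\Phi(-\delta-z_a)$. As in the Neyman--Pearson lemma,
\begin{equation}\label{eq:NP}
\begin{split}
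\Delta_f(\psi;a):={}&\beta(a)-\pi_f(\psi)-\Lambda(z_a)\{a-\alpha_f(\psi)\}\\
={}&\E_f\big[(1\{|Z|>z_a\}-\psi)\{\Lambda(Z)-\Lambda(z_a)\}\big]\ \ge\ 0 .
\end{split}
\end{equation}
Applying \eqref{eq:NP} with $a=\alpha$ to the oracle test of size $\alpha_f(\psi)$ gives
\begin{equation}\label{eq:NP2}
\beta(\alpha_f(\psi))-\pi_f(\psi)\le\Delta_f(\psi;\alpha).
\end{equation}

Discarding $D=o(T)$ observations multiplies $\delta$ by about $1-D/(2T)$. This lowers the power of the oracle by about $c_\delta D/T$, where
\[
c_\delta=\phi(z)\Lambda'(z)=\tfrac12\delta\{\phi(z-\delta)-\phi(z+\delta)\}.
\]
Following \citet{hodges1970}, we express lost power as a number of observations:
\begin{equation}\label{eq:def}
D_T(\psi,f)=\frac{T}{c_\delta}\{\beta(\alpha_f(\psi))-\pi_f(\psi)\},\qquad
\bar D_T(\psi,f)=\frac{T}{c_\delta}\{\beta(\alpha)-\pi_f(\psi)\}.
\end{equation}
We call $D_T$ the \emph{deficiency}. It compares $\psi$ with the oracle that has the same Type 1 error rate, so it gives no credit for overrejection. In this respect it resembles the size-adjusted power loss of \citet{lazarus2021}. The unadjusted loss $\bar D_T$ is the natural criterion for tests of level $\alpha$. The two corresponding classes of tests are
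\[
\Tests(\tau)=\Big\{\psi:\sup_{f\in\F}|\alpha_f(\psi)-\alpha|\le\tau\Big\},\qquad
\Tests_\alpha=\Big\{\psi:\sup_{f\in\F}\alpha_f(\psi)\le\alpha\Big\}.
\]
For a tolerance $\tau=\tau_T$ we write $\ell_T=\log\{1/(\tau\sqrt T)\}$.

\begin{assumption}\label{as:tau}
As $T\to\infty$, $\tau\sqrt T\to0$ and $\log(1/\tau)=T^{o(1)}$.
\end{assumption}

Assumption~\ref{as:tau} covers $\tau=T^{-r}$ for every $r>1/2$. The tolerance of \citet{kurtz2026} is of order $1/T$, for which $\ell_T\sim\frac12\log T$.

\section{Estimators}\label{sec:estimators}

\subsection{Lag Windows with a Fitted Remainder}

Let $\hat\gamma_{\pm h}=T^{-1}\sum_{t=1}^{T-h}(y_t-\bar y)(y_{t+h}-\bar y)$ for $h\ge0$. Near a cancellation the ARMA roots cannot be estimated consistently. The next lemma shows that the spectrum can still be estimated at rate $T^{-1/2}$.

\begin{lemma}\label{lem:fit}
Let $\rho<\rho_1<1$. There are $C<\infty$ and an integer $J\ge1$ such that every difference $u$ of two elements of $\F\cup\{0\}$ satisfies
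\[
|u_h|\le C\rho_1^{|h|}\|u\|_\infty\quad\text{for all }h,\qquad\|u\|_\infty\le C\max_{0\le h\le J}|u_h| .
\]
\end{lemma}

Fix such a $J$. Let $\tilde f\in\F\cup\{0\}$, with autocovariances $\tilde\gamma_h$, be a measurable minimizer of $\max_{0\le h\le J}|\tilde\gamma_h-\hat\gamma_h|$. By Lemma~\ref{lem:fit},
\begin{equation}\label{eq:pilot}
\|\tilde f-f\|_\infty\le C\max_{0\le h\le J}|\hat\gamma_h-\gamma_h|\qquad\text{for every }f\in\F .
\end{equation}

A \emph{lag window} is a real sequence $(\kappa_h)_{h\ge0}$, possibly depending on $T$, such that
\[
\kappa_0=1,\qquad\sum_{h\ge0}(\kappa_h-\kappa_{h+1})^2\le1,\qquad N:=\sum_{h\ge1}\kappa_h^2<\infty .
\]
It splits $g(0)$ into a retained part and a remainder,
\[
W(g)=g_0+2\sum_{h\ge1}\kappa_hg_h,\qquad W^c(g)=g(0)-W(g).
\]
The remainder $W^c(f)$ combines what \citet{kurtz2026} call the kernel bias and the finite sampling and bandwidth bias. We estimate $W(f)$ from the sample autocovariances and $W^c(f)$ from the ARMA fit. Put $H=\lceil\log T\,\log(1/\tau)\rceil$ and $\hat f(\lambda)=\sum_{|h|\le H}\hat\gamma_he^{ih\lambda}$. For a sign $\iota\in\{1,-1\}$ define
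\begin{equation}\label{eq:est}
\hat\Omega_T=\big\{W(\hat f^{\,\iota})+W^c(\tilde f^{\,\iota})\big\}^{\iota}.
\end{equation}
When $\iota=1$ this is
\[
\hat\Omega_T=\sum_{|h|\le H}\kappa_{|h|}\hat\gamma_h+\sum_{h}(1-\kappa_{|h|})\tilde\gamma_h .
\]
When $\iota=-1$ the same construction is applied to the reciprocal spectrum. Prewhitening \citep{andrewsmonahan1992} is an older way to combine a parametric fit with a kernel.

The variance of \eqref{eq:est} is governed by $N$. Its sensitivity to errors in the fit is governed by
\[
\eta=\sup\left\{\frac{|W^c(g^\iota-\bar g^{\,\iota})|}{\|g^\iota-\bar g^{\,\iota}\|_\infty}:\ g,\bar g\in\F,\ g\ne\bar g\right\}.
\]

\subsection{Blaschke Windows}

Let $k=\min(p,q,2)$, and put
\[
E_0=\{0\},\qquad E_1=[-\rho,\rho],\qquad E_2=\{a\in\mathbb C:|a|\le\rho\}.
\]
For $k\ge1$, the set $E_k$ consists of the locations at which two inverse roots can cancel. A single cancelling pair must be real, while two pairs may be complex conjugates.

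For $k=1,2$, let $\omega_k$ be the harmonic measure of $E_k$. This is the continuous function on the closed unit disc that equals $1$ on $E_k$, equals $0$ on the unit circle, and is harmonic in between. The constant in our results is its inward slope at the point $1$, which corresponds to frequency zero:
\[
\nu_k(\rho)=\lim_{r\uparrow1}\frac{\omega_k(r)}{1-r}.
\]

\begin{lemma}\label{lem:nu}
We have $\nu_2(\rho)=1/\log(1/\rho)$ and
\[
\nu_1(\rho)=\left\{(1-\rho^2)\int_\rho^1\frac{dx}{\sqrt{(x^2-\rho^2)(1-\rho^2x^2)}}\right\}^{-1}
=\frac{4\,\mathrm{AGM}(1,\rho^2)}{\pi(1-\rho^2)} .
\]
\end{lemma}

Given $x_1,\dots,x_n\in[-\rho,\rho]$, define a \emph{Blaschke window} by $\kappa_0=1$ and
\begin{equation}\label{eq:blaschke}
\sum_{h\ge1}\kappa_ha^{h-1}=\frac{1-B(a)}{1-a},\qquad B(a)=\prod_{j=1}^n\frac{a-x_j}{1-x_ja}.
\end{equation}
If every $x_j$ is zero, this is the truncated kernel with $n$ lags. If $B$ has a simple positive zero, then $\sum_h(1-\kappa_h)a^{h-1}=B(a)/(1-a)$ is negative somewhere on $(0,1)$, so some weights exceed one. Blaschke products are classical extremal functions in the approximation of analytic functions \citep{fisher1980}. The associated Takenaka--Malmquist bases are standard in system identification \citep{ninness1997}.

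\begin{proposition}[Blaschke Windows]\label{prop:window}
Take $\iota=-1$ if $q<\min(p,2)$, and $\iota=1$ otherwise.
\begin{enumerate}
\item[(a)] Formula \eqref{eq:blaschke} defines a lag window with $N=\sum_j(1+x_j)/(1-x_j)$.
\item[(b)] If $k=0$, the truncated kernel with $p+q$ lags has $\eta=0$.
\item[(c)] If $k\ge1$, $\varepsilon>0$ and $\ell\to\infty$, there are Blaschke windows with $N\sim(1+\varepsilon)\nu_k(\rho)\,\ell$ and $\eta=o(e^{-\ell})$.
\end{enumerate}
\end{proposition}

\subsection{Size and Deficiency}

The test based on \eqref{eq:est} is
\begin{equation}\label{eq:test}
\psi=1\big\{\sqrt T\,|\bar y|>z\,\hat\Omega_T^{1/2}+\zeta_T(\hat f)\big\}.
\end{equation}
It accepts $H_0$ whenever the right side of the inequality is undefined. The function $\zeta_T$ is a small correction to the critical value, constructed by a recursion in Appendix~\ref{app:upper}. The recursion follows the idea of the series of \citet{welch1947} and the iterated prepivoting of \citet{beran1988}.

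\begin{proposition}[Size and Deficiency]\label{prop:test}
Suppose Assumption~\ref{as:tau} holds. Fix $\iota\in\{1,-1\}$ and a sequence of lag windows with $1+N=T^{o(1)}$ and $\eta\le1$. There are functions $\zeta_T$ and a constant $C$ such that the following hold for all large $T$ and all $f\in\F$.
\begin{enumerate}
\item[(a)] The test \eqref{eq:test} satisfies
\[
|\alpha_f(\psi)-\alpha|\le C\big(\eta T^{-1/2}+\tau^2\big),\qquad D_T(\psi,f)\le z^2N+C(1+N)^{3/4}.
\]
\item[(b)] If the fitted remainder is deleted from \eqref{eq:est} and $\eta\le T^{-1/2}$, the same bounds hold with $\eta$ in place of $\eta T^{-1/2}$.
\item[(c)] If $\zeta_T$ is replaced by zero, (a) and (b) hold with $T^{-0.8}$ in place of $\tau^2$.
\end{enumerate}
\end{proposition}

The fitted remainder thus gains a factor $T^{-1/2}$ in size accuracy, at no cost in the leading term of the deficiency bound. The next section shows that no other use of the data does better.

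\section{Limiting Behavior}\label{sec:limiting}

\subsection{The Size--Power Frontier}

We begin with a finite sample fact that shows the mechanism.

\begin{proposition}[Similar Tests]\label{prop:similar}
Let $\min(p,q)\ge1$. For every $T$, a test with $\alpha_f(\psi)=\alpha$ for all $f\in\F$ has $\pi_f(\psi)=\alpha$ for all $f\in\F_{p-1,q-1}(\rho)$ and all $\delta>0$.
\end{proposition}

To see why, add a weak AR(1) component with coefficient $a$ to white noise. The sum is an ARMA(1,1) process with nearly cancelling roots. At $a=1$ the added component is a random constant, which is an alternative hypothesis. The rejection rate is analytic in $a$, so the constraint for $a\le\rho$ extends to $a=1$.

When the constraint holds only up to $\tau$, analytic continuation is no longer exact, and harmonic measure determines how much of the constraint survives. This gives the following bound.

\begin{theorem}[Lower Bound]\label{thm:lower}
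Let $j\in\{1,2\}$ with $j\le\min(p,q)$, and fix $f_*\in\F_{p-j,q-j}(\rho)$. Suppose $\ell_T\to\infty$ and $\ell_T=o(T)$. Under Assumption~\ref{as:model}, every sequence of tests $\psi_T\in\Tests(\tau_T)$ satisfies
\[
\liminf_{T\to\infty}\frac{D_T(\psi_T,f_*)}{\ell_T}\ge z^2\nu_j(\rho).
\]
The same is true along any subsequence of sample sizes.
\end{theorem}

The bound holds at each fixed $f_*$, even for a test designed with that spectrum in mind. Its proof uses the size constraint only at spectra within $O(T^{-1/2})$ of $f_*$. Together with Propositions~\ref{prop:window} and~\ref{prop:test}, it gives our main result.

\begin{theorem}[Size--Power Frontier]\label{thm:frontier}
Suppose Assumptions~\ref{as:model} and~\ref{as:tau} hold, and let $k=\min(p,q,2)$. Then
\[
\inf_{\psi\in\Tests(\tau)}\ \sup_{f\in\F}D_T(\psi,f)=
\begin{cases}
O(1),&k=0,\\[4pt]
\{1+o(1)\}\,z^2\nu_k(\rho)\log\dfrac1{\tau\sqrt T},&k=1,2 .
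\end{cases}
\]
These values are attained by tests of the form \eqref{eq:test} with Blaschke windows.
\end{theorem}

In a pure model, size accuracy of any polynomial order is available at bounded cost. In a mixed model, each factor of $e$ in accuracy beyond $T^{-1/2}$ costs, to leading order, $z^2\nu_k(\rho)$ observations. This price does not depend on $\delta$, and it depends on the orders only through $k$.

\begin{corollary}\label{cor:plugin}
Let $\min(p,q)\ge1$. If $D_T(\psi_T,f)=O(1)$ at the white noise spectrum $f\equiv1$, then
\[
\liminf_{T\to\infty}\sqrt T\,\sup_{f\in\F}|\alpha_f(\psi_T)-\alpha|>0 .
\]
This applies to every test $1\{\sqrt T|\bar y|>z\check\Omega^{1/2}\}$ in which $\check\Omega\ge0$ is a function of the residuals with mean squared error $O(1/T)$ at $f\equiv1$. The parametric estimator $\tilde f(0)$ is an example.
\end{corollary}

\subsection{Tests of Level \texorpdfstring{$\alpha$}{alpha}}

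A test of level $\alpha$ may be conservative, so Theorem~\ref{thm:frontier} does not apply to it directly. The logarithmic cost remains, with a constant that depends on where power is wanted.

\begin{theorem}[Level $\alpha$ Tests]\label{thm:level}
Suppose Assumption~\ref{as:model} holds with $k=\min(p,q,2)\ge1$.
\begin{enumerate}
\item[(a)] The minimax loss satisfies
\[
\inf_{\psi\in\Tests_\alpha}\ \sup_{f\in\F}\bar D_T(\psi,f)\sim\tfrac12z^2\nu_k(\rho)\log T .
\]
\item[(b)] At the white noise spectrum $f\equiv1$,
\[
\inf_{\psi\in\Tests_\alpha}\bar D_T(\psi,f)\sim\tfrac14z^2\nu_k(\rho)\log T .
\]
\end{enumerate}
\end{theorem}

Part (b) is the power envelope of all valid tests at white noise. It is attained by raising the critical value in proportion to a centered portmanteau statistic of \citet{box1970}. That test pays for its power at white noise by being conservative elsewhere.

\section{Bandwidth Rules}\label{sec:bandwidth}

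\subsection{The Optimal Rule}

For $\min(p,q)\ge2$ the optimal estimator is simple:
\begin{equation}\label{eq:rule}
\hat\Omega_T=\sum_{|h|\le n}\hat\gamma_h+\sum_{|h|>n}\tilde\gamma_h,\qquad
n=\left\lceil(1+\varepsilon)\,\frac{\log\{1/(\tau\sqrt T)\}}{\log(1/\rho)}\right\rceil .
\end{equation}
Under Assumption~\ref{as:tau}, the resulting test is asymptotically within a factor $1+\varepsilon$ of the frontier. For $\min(p,q)=1$, the truncated kernel is replaced by a Blaschke window whose zeros follow the measure $\mu$ in \eqref{eq:riesz}.

The frontier is the same for all orders with $\min(p,q)\ge2$, and the classes $\F_{j,j}(\rho)$ increase with $j$. A diagonal choice of tests, with $j=j_T\to\infty$ sufficiently slowly, therefore attains the frontier for all such orders simultaneously.

\subsection{The Zero Lugsail Kernel}

The Bartlett zero lugsail kernel is $\kappa(x)=\min\{1,2(1-|x|)_+\}$. It needs no ARMA fit and no choice of $p$ and $q$ in the LRV estimator.

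\begin{corollary}\label{cor:lugsail}
Suppose Assumptions~\ref{as:model} and~\ref{as:tau} hold, and fix $\varepsilon>0$. Use the Bartlett zero lugsail SV estimator in \eqref{eq:test}, with $\zeta_T$ from Proposition~\ref{prop:test} and
\[
M=\left\lceil2(1+\varepsilon)\frac{\log(1/\tau)}{\log(1/\rho)}\right\rceil .
\]
Then $\psi\in\Tests(\tau)$ for large $T$, and
\[
\sup_{f\in\F}D_T(\psi,f)\le\{1+\varepsilon+o(1)\}\,\tfrac43z^2\nu_2(\rho)\log(1/\tau).
\]
If $\tau\asymp1/T$ and $k\ge1$, this bound is asymptotically $(1+\varepsilon)\,8\nu_2(\rho)/\{3\nu_k(\rho)\}$ times the frontier.
\end{corollary}

\begin{remark}\label{rem:source}
The factor $2$ in $M$ arises because the kernel is flat on only half of its support. Suppose the errors are AR(1) with coefficient $\rho$, and the rule of \citet{kurtz2026} is evaluated at the true $\rho$. It gives $M=\log T/\log(1/\rho)+O(1)$, and then
\[
W^c(f)=2\sum_{h>M/2}\min\{1,(2h-M)/M\}\gamma_h\asymp\frac{\rho^{M/2}}{M}\asymp\frac1{\sqrt T\log T}.
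\]
With any critical value $z+O(M/T)$, the Type 1 error rate is $\alpha+z\phi(z)W^c(f)/\Omega+O(T^{-0.8})$; see Appendix~\ref{app:main}. Their rule thus has the right order of growth, but its constant must be doubled to reach a tolerance of order $1/T$.
\end{remark}

\subsection{Practical Considerations}

By Proposition~\ref{prop:test}c, the correction $\zeta_T$ can be omitted when $\tau\ge T^{-3/4}$. The optimal test is then a studentized mean with the normal critical value.

The number $\rho$ in \eqref{eq:rule} bounds the roots against which protection is wanted. It cannot be replaced by an estimate of the persistence in the data. Indeed, Theorem~\ref{thm:lower} imposes the full cost at white noise, and it covers every data dependent bandwidth. Moreover $\nu_1(\rho)\to\infty$ as $\rho\to1$. Under Assumption~\ref{as:tau}, tests that eventually meet the tolerance on $\F_{1,1}(\rho)$ for every $\rho<1$ must therefore have $D_T/\ell_T\to\infty$ at white noise.

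\section{Examples and Discussion}\label{sec:discussion}

\subsection{Values of the Constants}

Table~\ref{tab:constants} evaluates the constants at the nonzero correlations used in the simulations of \citet{kurtz2026}. The entries come from the asymptotic formulas and are not finite sample deficiencies.

\begin{table}[htb]
\centering
\begin{tabular}{c|cc|cc|cc}
\hline
&&&\multicolumn{2}{c|}{$\frac12z^2\nu_k\log T$}&\multicolumn{2}{c}{$8\nu_2/(3\nu_k)$}\\
$\rho$&$\nu_1$&$\nu_2$&$k=1$&$k=2$&$k=1$&$k=2$\\
\hline
0.25&0.513&0.721&7&10&3.75&2.67\\
0.50&0.952&1.443&13&19&4.04&2.67\\
0.75&2.228&3.476&30&46&4.16&2.67\\
0.90&6.048&9.491&80&126&4.18&2.67\\
\hline
\end{tabular}
\caption{The frontier constants, the leading term in Theorem~\ref{thm:level}a for $T=1000$ and $\alpha=0.05$, and the zero lugsail factor in Corollary~\ref{cor:lugsail}.}
\label{tab:constants}
\end{table}

Both constants grow like $1/(1-\rho)$, and $\nu_1/\nu_2\to2/\pi$ as $\rho\to1$. At high correlation, ARMA(1,1) therefore already carries about 64\% of the cost of a mixed model of any larger fixed order.

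\subsection{Discussion}

One might expect the noise of a long lag window to be the price of not knowing the model. Theorems~\ref{thm:frontier} and~\ref{thm:level} show that a cost of the same order remains when the model is known to be ARMA(1,1). Corollary~\ref{cor:plugin} shows that a parametric plug-in test avoids this cost only by accepting a size distortion of order at least $T^{-1/2}$. These results support the logarithmic bandwidths advocated by \citet{kurtz2026}, and they quantify what any other procedure could gain.

The lower bounds remain valid in any larger model that contains the Gaussian ARMA class. The matching upper bounds are proved only for a scalar Gaussian mean with $\rho$ fixed. Several restrictions, stochastic regressors, and roots that approach one with $T$ are not covered. We have also not studied the finite sample performance of \eqref{eq:rule}.

\clearpage
\appendix

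\section{Proofs of Lemmas~\ref{lem:fit} and~\ref{lem:nu} and Proposition~\ref{prop:window}}

Throughout the Appendix, $C$ and $c$ denote positive constants that do not depend on $T$ and may change between occurrences.

Regard spectra as rational functions of $a=e^{i\lambda}$. Let $u=g^\iota-\bar g^{\,\iota}$ with $g,\bar g\in\F$, where either term may also be absent. Then $u=P/Q$, where $P$ is a Laurent polynomial with powers between $-(p+q)$ and $p+q$, and
\[
Q(a)=\prod_x(1-xa)(1-x/a).
\]
The product runs over the autoregressive inverse roots of both spectra if $\iota=1$, and over their moving average inverse roots if $\iota=-1$.

Suppose all these $x$ lie in $E_j$. Let $\Gamma$ be a fixed, positively oriented ellipse in the open unit disc with $E_j$ in its interior. Since $|Q|\le C$ on the unit circle, the coefficients of $P$ are at most $C\|u\|_\infty$. Since $|Q|\ge c$ on $\Gamma$, and $u$ has no poles between $\Gamma$ and the unit circle,
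\begin{equation}\label{eq:contour}
\max_\Gamma|u|\le C\|u\|_\infty,\qquad u_h=\frac1{2\pi i}\oint_\Gamma u(a)a^{h-1}\,da\quad(h\ge0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
The first bound is \eqref{eq:contour} with $\iota=1$, $j=2$, and $\Gamma$ the circle of radius $\rho_1$. It allows us to choose $J$ with $\sum_{|h|>J}|u_h|\le\frac12\|u\|_\infty$. Then $\|u\|_\infty\le2\sum_{|h|\le J}|u_h|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
We have $\omega_2(a)=\log|a|/\log\rho$ for $|a|\ge\rho$, which gives $\nu_2$. For $k=1$, the function
\[
\chi(a)=a^{-1}(1-\rho^2a^{-2})^{-1/2}(1-\rho^2a^2)^{-1/2}
\]
is holomorphic on $\{|a|<1/\rho\}\setminus[-\rho,\rho]$. The differential $\chi(a)\,da$ is purely imaginary along the unit circle and along both sides of the slit. Hence $\Rea\int_a^1\chi$ is single valued and harmonic, vanishes on the unit circle, and has the constant value $I=\int_\rho^1\chi(x)\,dx$ on the slit. Dividing by $I$ gives $\omega_1$, so $\nu_1=\chi(1)/I=1/\{(1-\rho^2)I\}$. The substitution $x\mapsto1/x$ shows that $2I=\int_\rho^{1/\rho}\chi(x)\,dx$. By Gauss's formula for the complete elliptic integral, this equals $\pi/\{2\,\mathrm{AGM}(1,\rho^2)\}$.
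\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
(a) The differences $\kappa_h-\kappa_{h+1}$, $h\ge0$, are the Taylor coefficients of $B$. Their squares sum to one because $|B|=1$ on the unit circle. Let $B_j$ be the product of the first $j$ factors of $B$. Telescoping gives
\[
\frac{1-B(a)}{1-a}=\sum_{j=1}^nB_{j-1}(a)\,\frac{1+x_j}{1-x_ja}.
\]
The summands are orthogonal in the Hardy space $H^2$. Indeed, $(1-x_ia)^{-1}$ is the reproducing kernel at $x_i$, and $B_{j-1}/B_{i-1}$ vanishes at $x_i$ when $j>i$. The $j$th summand has squared norm $(1+x_j)^2/(1-x_j^2)$, which gives the formula for $N$.

(b) For $k=0$, every $f^\iota$ is a trigonometric polynomial of degree at most $p+q$.

(c) Our choice of $\iota$ puts all the numbers $x$ in $Q$ inside $E_k$. By \eqref{eq:contour} and \eqref{eq:blaschke},
\[
W^c(u)=2\sum_{h\ge1}(1-\kappa_h)u_h=\frac1{\pi i}\oint_\Gamma\frac{B(a)}{1-a}\,u(a)\,da ,
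\]
so $\eta\le C\max_\Gamma|B|$.

There is a finite positive measure $\mu$ on $[-\rho,\rho]$ such that
\begin{equation}\label{eq:riesz}
\omega_k(a)=\int\log\left|\frac{1-xa}{a-x}\right|\mu(dx),\qquad|a|\le1,\ a\notin E_k .
\end{equation}
For $k=2$, it is the mass $1/\log(1/\rho)$ at zero. For $k=1$, the function $\omega_1$ is superharmonic in the disc, harmonic off $E_1$, and zero on the unit circle. By the Riesz decomposition it is the Green potential of a positive measure on $E_1$ \citep[Section 4.5]{ransford1995}, which is \eqref{eq:riesz}. Differentiating \eqref{eq:riesz} at $a=1$ gives
\[
\nu_k(\rho)=\int\frac{1+x}{1-x}\,\mu(dx).
\]
Choose the $x_j$ so that their counting measure, divided by $\ell$, converges weakly to $(1+\varepsilon)\mu$. Equally spaced quantiles will do. Part (a) then gives $N\sim(1+\varepsilon)\nu_k(\rho)\ell$. Fix $\Gamma$ so close to $E_k$ that $(1+\varepsilon)\omega_k>1$ on $\Gamma$. Since $-\ell^{-1}\log|B|\to(1+\varepsilon)\omega_k$ uniformly on $\Gamma$, we get $\eta=o(e^{-\ell})$.
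\end{proof}

\section{Proof of Proposition~\ref{prop:test}}\label{app:upper}

The function $\zeta_T$ will be positively homogeneous of degree $1/2$, and \eqref{eq:pilot} holds for any choice of minimizer. We may therefore rescale the data and take $\sigma=1$. Then $m_0\le f\le m_1$ for all $f\in\F$, with fixed $0<m_0<m_1$. All bounds in this appendix are uniform in such $f$, and also in nominal levels near $\alpha$.

\subsection{Threshold Tests}

Put $m=\sqrt T(\bar y-\hat\theta_{GLS})$, which is a function of the residuals. Let $\|f\|_*=1+\sum_h|h||\gamma_h|$. By Lemma~\ref{lem:fit}, $\|f\|_*\le C$ for the spectra in $\F$.

\begin{lemma}\label{lem:toeplitz}
Let $f$ be even and possibly complex valued, with $\Rea f\ge c$, $|f|\le C$ and $\|f\|_*\le T^{1/4}$. Then $\Sigma_f^{-1}\one=\Omega^{-1}(\one+r)$ with $|r|=O(\|f\|_*)$, and $v_f=\Omega+O(\|f\|_*^2/T)$. The coefficient vector of the linear form $m$ has norm $O(\|f\|_*^2/\sqrt T)$.
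\end{lemma}

\begin{proof}
The numerical range of $\Sigma_f$ lies in the convex hull of the values of $f$, so $\Sigma_f^{-1}$ is bounded. We have $\Sigma_f\one=\Omega\one-r_0$, where the absolute entries of $r_0$ sum to at most $\|f\|_*$. This gives the first claim with $r=\Sigma_f^{-1}r_0$. It also gives
\[
\one'\Sigma_f^{-1}\one=T/\Omega+\Omega^{-2}(\one+r)'r_0 ,
\]
and the claim for $v_f$ follows. The coefficient vector of $m$ is $T^{-1/2}\{\one-(v_f/\Omega)(\one+r)\}$.
\end{proof}

Since $\sqrt T\bar y=\sqrt{v_f}\,Z+m$, a threshold $t>0$ that depends only on the residuals has conditional rejection probability
\[
\Psi_f(t,m)=\Phi\Big(\frac{m-t}{\sqrt{v_f}}\Big)+\Phi\Big(\frac{-m-t}{\sqrt{v_f}}\Big).
\]
For real arguments this is Lipschitz in $t$. For bounded real or complex arguments, with $d=t-z\sqrt\Omega$,
\begin{equation}\label{eq:Psi}
\begin{split}
\Psi_f(t,m)&=\alpha-2\phi(z)\Omega^{-1/2}d+O\big(|d|^2+|m|^2+|v_f-\Omega|\big),\\
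\partial_t\Psi_f(t,m)&=-2\phi(z)\Omega^{-1/2}+O\big(|d|+|m|+|v_f-\Omega|\big).
\end{split}
\end{equation}
For real $f$, both expansions hold for all real $t$ and $m$.

\begin{lemma}\label{lem:threshold}
Let $f\in\F$. Let the event $\A$ and the threshold $t$ depend only on the residuals, and suppose that $t>0$ and $\psi=1\{\sqrt T|\bar y|>t\}$ on $\A$. Put $X=(t/\sqrt\Omega-z)1_\A$, and suppose that $\E_f|X|^3+\Prob_f(\A^c)=O(1/T)$. Then
\[
\Delta_f(\psi;\alpha)\le c_\delta\big\{(\E_fX^2)^{1/2}+CT^{-1/2}\big\}^2 .
\]
\end{lemma}

\begin{proof}
Let $x_\pm=(t\mp m)/\sqrt{v_f}-z$. On $\A$, the conditional expectation of the integrand in \eqref{eq:NP} given the residuals is
\[
\sum_\pm\int_z^{z+x_\pm}\{\Lambda(x)-\Lambda(z)\}\phi(x)\,dx\le\sum_\pm\big(\tfrac12c_\delta x_\pm^2+C|x_\pm|^3\big).
\]
The inequality holds because the function being integrated vanishes at $z$, has slope $c_\delta$ there, and has a bounded second derivative. On $\A^c$ the conditional expectation is bounded. By Lemma~\ref{lem:toeplitz}, $x_\pm1_\A-X$ is $O(T^{-1/2})$ in $L^3$. Taking expectations completes the proof.
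\end{proof}

\subsection{Calibration}

We first study an infeasible threshold that uses the true remainder $W^c(f^\iota)$,
\begin{equation}\label{eq:ideal}
t^\circ=t_f+\zeta_T(\hat f),\qquad t_f=z\big\{\Omega^\iota+W(\hat f^{\,\iota}-f^\iota)\big\}^{\iota/2}.
\end{equation}
This threshold makes sense for spectra outside $\F$. We can therefore calibrate it on an open set of spectra, where there is no singularity. Let $f^{[H]}$ be the Fourier series of $f$ truncated at lag $H$, and put
\[
\A=\big\{\|\hat f-f^{[H]}\|_\infty\le T^{-0.45}\big\}.
\]

\begin{lemma}\label{lem:ideal}
Suppose Assumption~\ref{as:tau} holds and $1+N=T^{o(1)}$. There are functions $\zeta_T$, positively homogeneous of degree $1/2$, such that for large $T$ and all $f\in\F$:
\begin{enumerate}
\item[(a)] $\Prob_f(\A^c)\le\tau^4$ and $|\E_f\{1_\A\Psi_f(t^\circ,m)\}-\alpha|\le C\tau^2$;
\item[(b)] $|t^\circ-z\sqrt\Omega|\le T^{-0.4}$ on $\A$, and
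\[
\E_f\big\{1_\A(t^\circ/\sqrt\Omega-z)^2\big\}\le\{z^2N+C(1+N)^{3/4}\}/T .
\]
\end{enumerate}
With $\zeta_T=0$, the same statements hold with $T^{-0.8}$ in place of $\tau^2$.
\end{lemma}

\begin{proof}
Note that $H=T^{o(1)}$ and $|W(g)|\le(1+2N)^{1/2}\|g\|_\infty$.

\emph{Step 1: complex spectra.} Let $U(r)$ be the set of complex, even trigonometric polynomials of degree at most $H$ whose values are all at distance less than $r$ from $[m_0,m_1]$. In Steps 1 to 3, $f$ ranges over $U(m_0/2)$ or a subset of it.

The numerical range of $\Sigma_f$ lies in a fixed compact, convex subset of the right half plane. Cauchy's formula on a fixed contour therefore defines a symmetric square root $\Sigma_f^{1/2}$ that is holomorphic in $f$, and is bounded and Lipschitz in operator norm. Put $y=\Sigma_f^{1/2}\xi$ with $\xi\sim N(0,I_T)$. Define $\hat\gamma_h$, $\hat f$ and $m$ by their usual formulas, without complex conjugation. For fixed $\xi$ they are holomorphic in $f$.

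Each $\hat\gamma_h$ is a quadratic form in $\xi$ whose matrix has operator norm $O(1/T)$. Demeaning changes that matrix by a term of bounded rank. Hence $\E\hat\gamma_h=(1-h/T)\gamma_h+O(1/T)$, and the variance of $\hat\gamma_h$ is $O(1/T)$. Together with Lemma~\ref{lem:toeplitz}, this shows that $m$ and $\hat\gamma_h-\gamma_h$, $h\le H$, have $L^2$ norm at most $T^{-1/2+o(1)}$.

Let $\mathcal B$ be the set of $\xi$ such that
\[
\|\hat f-f\|_\infty+|m|\le T^{-0.45}\qquad\text{for every }f\in U(m_0/2).
\]
For $|\xi|\le T$, the left side is Lipschitz in $f$ with constant at most $T^4$. The set $U(m_0/2)$ has a $T^{-5}$-net with $T^{O(H)}$ points. A polynomial of degree two in $\xi$ exceeds $x$ times its $L^2$ norm with probability at most $Ce^{-cx}$. A union bound with $x=T^{0.04}$ gives, for large $T$,
\[
\Prob(\mathcal B^c)\le\exp(-T^{0.03})\le\tau^5 .
\]

\emph{Step 2: the uncorrected threshold.} For $f\in U(m_0/4)$ and $\xi\in\mathcal B$, Taylor's formula gives
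\begin{equation}\label{eq:linear}
t_f=z\sqrt\Omega\,\big(1+\tfrac12L\big)+O(T^{-0.9+o(1)}),\qquad L=\Omega^{-\iota}W\big(f^{\iota-1}(\hat f-f)\big).
\end{equation}
Here $|L|\le T^{-0.45+o(1)}$ on $\mathcal B$, and $|\E(1_{\mathcal B}L)|\le T^{-1+o(1)}$ by Step 1. For a bounded holomorphic function $\zeta$ put
\[
R(f;\zeta)=\E\big[1_{\mathcal B}\,\Psi_f\big(t_f+\zeta(\hat f),m\big)\big].
\]
This is holomorphic in $f$ wherever it is defined, because $\mathcal B$ does not depend on $f$. By \eqref{eq:Psi} and \eqref{eq:linear}, $R(f;0)=\alpha+O(T^{-0.8})$ on $U(m_0/4)$.

\emph{Step 3: the recursion.} Let $n_0=\lceil\log(1/\tau)\rceil$, $r_1=m_0/(8n_0)$ and $U_i=U(m_0/4-ir_1)$ for $0\le i\le n_0$. Starting from $\zeta^{(0)}=0$, define on $U_i$
\[
d_i(f)=\frac{\sqrt{f(0)}}{2\phi(z)}\{R(f;\zeta^{(i)})-\alpha\},\qquad\zeta^{(i+1)}=\zeta^{(i)}+d_i .
\]
We claim that $s_i:=\sup_{U_i}|d_i|\le C_0T^{-0.8}e^{-2i}$, where $C_0$ is the constant that Step 2 gives for $i=0$.

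Suppose this holds up to index $i$, so that $|\zeta^{(i)}|$ and $|\zeta^{(i+1)}|$ are at most $2C_0T^{-0.8}$ on $U_i$. Take $f\in U_{i+1}$ and $\xi\in\mathcal B$. The ball of radius $r_1$ about $f$ lies in $U_i$, and $1/r_1=T^{o(1)}$. Hence $\hat f\in U_i$. The Schwarz lemma, on the complex line through $f$ and $\hat f$, gives
\[
|d_i(\hat f)-d_i(f)|\le2s_iT^{-0.45}/r_1\le T^{-0.4}s_i .
\]
The second line of \eqref{eq:Psi} now yields
\[
R(f;\zeta^{(i+1)})=R(f;\zeta^{(i)})-2\phi(z)\Omega^{-1/2}d_i(f)+O(T^{-0.4}s_i)=\alpha+O(T^{-0.4}s_i),
\]
with a constant that does not depend on $i$. This proves the claim for large $T$.

Set $\zeta_T=\zeta^{(n_0)}$. Then $|\zeta_T|\le CT^{-0.8}$ on $U_{n_0-1}$, and $|R(f;\zeta_T)-\alpha|\le C\tau^2$ on $U(m_0/8)$. The recursion preserves two properties: being real at real $f$, and being positively homogeneous of degree $1/2$. It thus defines $\zeta_T$ on all positive multiples of $U_{n_0-1}$.

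\emph{Step 4: proof of (a).} Now let $f\in\F$. By Lemma~\ref{lem:fit} and the choice of $H$, we have $T\|f-f^{[H]}\|_\infty\le\tau^5$ for large $T$. In particular $f^{[H]}\in U(m_0/8)$. Under the spectrum $f^{[H]}$ we have $\mathcal B\subset\A$. By Step 3, the event
\[
\A\cap\big\{\sqrt T|\bar y|>t_{f^{[H]}}+\zeta_T(\hat f)\big\}
\]
then has probability $\alpha+O(\tau^2)$. The Kullback--Leibler divergence between the laws of $y$ under $f$ and $f^{[H]}$ is at most $CT\|f-f^{[H]}\|_\infty^2$, so their total variation distance is at most $\tau^5$. Also $|t_f-t_{f^{[H]}}|\le\tau^5$ on $\A$. This proves (a). For $\zeta_T=0$, use Step 2 in place of Step 3.

\emph{Step 5: proof of (b).} Expansion \eqref{eq:linear} holds on $\A$ for $f\in\F$ as well, and it gives the first claim. Since $|\E_fL|\le T^{-1+o(1)}$, it remains to bound the variance of $L$.

Let $K(\lambda)=1+2\sum_{h\ge1}\kappa_h\cos h\lambda$ and $g=Kf^{\iota-1}$, and let $u=g^{[H]}$. Up to an additive constant,
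\[
\Omega^\iota L=T^{-1}y'\Pi\Sigma_u\Pi y,\qquad\Pi=I-\one\one'/T .
\]
The matrix $\Pi\Sigma_u\Pi-\Sigma_u$ has rank at most two and norm at most $T^{o(1)}$. Apart from the first and last $H$ rows, which have norm at most $T^{o(1)}$, the matrix $\Sigma_u\Sigma_f$ agrees with $\Sigma_{uf}$. The variance of $y'\Sigma_uy$ is at most twice the squared Frobenius norm of $\Sigma_u\Sigma_f$. Therefore
\begin{equation}\label{eq:sd}
\{\mathrm{Var}(L)\}^{1/2}\le\Omega^{-\iota}\sqrt{2/T}\,\|uf\|_2+T^{-1+o(1)} .
\end{equation}

The definition of a lag window gives $\|(1-e^{i\lambda})K\|_2\le\sqrt2$. Also $|f(\lambda)-\Omega|\le C|1-e^{i\lambda}|$. Hence
\[
\|(1-e^{i\lambda})g\|_2\le C,\qquad\|g\|_2\le\Omega^{\iota-1}\|K\|_2+C .
\]
Summing the differences $g_h^2-g_{h+1}^2$ shows that $\max_hg_h^2\le2\|g\|_2\|(1-e^{i\lambda})g\|_2\le C(1+N)^{1/2}$. Truncation creates only two new jumps in the coefficients, so $\|(1-e^{i\lambda})u\|_2\le C(1+N)^{1/4}$. It follows that
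\[
\|uf\|_2\le\Omega\|u\|_2+C\|(1-e^{i\lambda})u\|_2\le\Omega^\iota(1+2N)^{1/2}+C(1+N)^{1/4}.
\]
With \eqref{eq:sd} this gives $\E_fL^2\le\{4N+C(1+N)^{3/4}\}/T$, and (b) follows from \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let $t$ be the threshold in \eqref{eq:test}. The expressions in braces in \eqref{eq:est} and \eqref{eq:ideal} differ by $W^c(\tilde f^{\,\iota}-f^\iota)$. By \eqref{eq:pilot}, $t$ is defined and positive on $\A$, and there
\[
|t-t^\circ|\le C\eta\max_{0\le h\le J}|\hat\gamma_h-\gamma_h| .
\]
The right side is $O(\eta T^{-1/2})$ in $L^3$. The size bound follows from Lemma~\ref{lem:ideal}a, because $\Psi_f$ is Lipschitz in $t$. The deficiency bound follows from \eqref{eq:NP2}, Lemma~\ref{lem:threshold} and Lemma~\ref{lem:ideal}b. This proves (a).

Without the fitted remainder, the two expressions in braces differ by $W^c(f^\iota)$. Since $\F$ is closed under scaling, $|W^c(f^\iota)|\le\eta\|f^\iota\|_\infty$. Hence $|t-t^\circ|\le C\eta$ on $\A$, and the same argument gives (b). Part (c) follows from the last sentence of Lemma~\ref{lem:ideal}.
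\end{proof}

\section{Proofs of Proposition~\ref{prop:similar} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:similar}]
Let $f\in\F_{p-1,q-1}(\rho)$, $s>0$ and $\mathcal P_a(\lambda)=\sum_ha^{|h|}e^{ih\lambda}$. For $0<a<1$, the function $1+s\mathcal P_a$ is an ARMA(1,1) spectrum. Its autoregressive inverse root is $a$, and its moving average inverse root $\vartheta\in(0,a)$ solves
\[
\vartheta+1/\vartheta=a+1/a+s(1-a^2)/a .
\]
Thus $f(1+s\mathcal P_a)\in\F$ for $a\le\rho$. The rejection probability under this spectrum is real analytic in $a\in(0,1)$, so it equals $\alpha$ on the whole interval.

As $a\uparrow1$, the covariance matrix tends to $\Sigma_f+s\Omega\one\one'$. This is the covariance of $y$ when $\theta\sim N(0,s\Omega)$. The rejection probability at $(\theta,f)$ therefore averages to $\alpha$ under every centered normal law for $\theta$. By uniqueness of Laplace transforms, its even part in $\theta$ is identically $\alpha$.
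\end{proof}

In the rest of this appendix $f_*$ is fixed, and $\E$, $Z$ and $\Omega$ refer to $f_*$. For a test $\psi$ put $\alpha'=\E\psi$ and $z'=z_{\alpha'}$, where $\alpha'$ is close to $\alpha$. Define
\[
\psi^*=1\{|Z|>z'\},\qquad\chi=\psi^*-\psi,\qquad Y=\Lambda(Z)-\Lambda(z').
\]
By \eqref{eq:NP} and \eqref{eq:def},
\[
\Delta:=c_\delta D_T(\psi,f_*)/T=\E(\chi Y)=\E|\chi||Y| .
\]
The next lemma shows that a small deficiency limits the correlation of $\chi$ with other statistics.

\begin{lemma}\label{lem:corr}
Let $\mu>0$.
\begin{enumerate}
\item[(a)] For every $X\ge0$,
\[
\E(|\chi|X)\le\Delta/\mu+C\mu\sup_x\phi(x)\E(X+X^3\mid Z=x).
\]
\item[(b)] For every $X$ independent of $Z$,
\[
\mu\,\E(\chi X)\le\Delta+\mu^2\frac{\phi(z')}{\Lambda'(z')}\E X^2+C\mu^3\E|X|^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) According as $|Y|\ge\mu X$ or $|Y|<\mu X$, one of the two terms on the right of
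\[
X\le|Y|/\mu+(X+X^3)\min(1,\mu^2/Y^2)
\]
is at least $X$. Convexity of $\Lambda$ gives $|\Lambda(x)-\Lambda(z')|\ge c\,\big||x|-z'\big|$. Hence
\[
\int\min\big[1,\mu^2/\{\Lambda(x)-\Lambda(z')\}^2\big]\,dx\le C\mu .
\]
Multiply the first inequality by $|\chi|\le1$ and take expectations.

(b) For real $u$,
\[
\chi(u-Y)\le(u-Y)_+1\{Y>0\}+(Y-u)_+1\{Y<0\}\quad\text{almost surely}.
\]
Near zero, $Y$ has a Lipschitz density whose value at zero is $2\phi(z')/\Lambda'(z')$. For small $|u|$, the expectation of the right side is therefore at most $u^2\phi(z')/\Lambda'(z')+C|u|^3$. For other $u$ it is at most $|u|\le C|u|^3$. Put $u=\mu X$ and use independence.
\end{proof}

Fix $0<\rho'<\rho$, and let $E'_j$ be the set $E_j$ with $\rho'$ in place of $\rho$. Put $G_a(x)=x/(1-ax)$ and
\[
\mathcal G_1=\{G_a:a\in E_1'\},\qquad
\mathcal G_2=\{uG_a+\bar uG_{\bar a}:a\in E_2',\ u\in\{1,i\}\},
\]
where the bar denotes complex conjugation. For $G\in\mathcal G_j$ define
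\[
f^{(s)}(\lambda)=f_*(\lambda)\{1+sG(e^{i\lambda})\}\{1+sG(e^{-i\lambda})\}.
\]
For real $s$, the function $1+sG$ is a ratio of real polynomials of degree at most $j$. The inverse roots of its denominator lie in $E_j'$, and those of its numerator converge to them as $s\to0$, uniformly in $G$. So if $f_*\in\F_{p-j,q-j}(\rho)$ and $T$ is large, then $f^{(s)}\in\F$ for all real $|s|\le T^{-1/2}$. Define
\[
F_G(x)=\sqrt T\,\big\{\alpha_{f^{(x/\sqrt T)}}(\psi)-\alpha'\big\},\qquad-1\le x\le1 .
\]

\begin{lemma}\label{lem:core}
Let $j$ and $f_*$ be as in Theorem~\ref{thm:lower}. Suppose that, along a sequence of sample sizes, $\ell\to\infty$, $\ell=o(T)$, $\alpha'\to\alpha$ and $D_T(\psi,f_*)=O(\ell)$.
\begin{enumerate}
\item[(a)] Each $F_G$ extends holomorphically to the closed unit disc, and $|F_G|\le C\sqrt\ell$ there, uniformly in $G\in\mathcal G_j$.
\item[(b)] If $\sup_{G\in\mathcal G_j}|F_G'(0)|=O(\ell e^{-\ell})$, then $\liminf D_T(\psi,f_*)/\ell\ge z^2\nu_j(\rho')$.
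\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma_{f_*}$, $\xi=\Sigma^{-1/2}y$ and $\ee=\Sigma^{-1/2}\one/|\Sigma^{-1/2}\one|$, so that $Z=\ee'\xi$. For bounded even $g$ put
\[
A(g)=\Sigma^{-1/2}\Sigma_{f_*g}\Sigma^{-1/2},\qquad S(g)=\tfrac12\{\xi'A(g)\xi-\tr A(g)\}.
\]
Then $S(g)$ is the score for the perturbation $f_*(1+sg)$. The matrix $A(g)$ represents, in an orthonormal basis, the compression of multiplication by $g$ in $L^2(f_*d\lambda/2\pi)$ to the span of $e^{i\lambda},\dots,e^{iT\lambda}$. Hence its operator norm is at most $\|g\|_\infty$, and $A(g)^2\preceq A(g^2)$ for real $g$. With $A=A(g)$ and $\Pi_{\ee}=I-\ee\ee'$, we have
\begin{equation}\label{eq:split}
S(g)=S^\circ(g)+Z\,\ee'A\Pi_{\ee}\xi+\tfrac12\,\ee'A\ee\,(Z^2-1),
\end{equation}
where $S^\circ(g)$ is defined like $S(g)$ with $\Pi_{\ee}A\Pi_{\ee}$ in place of $A$. Both $S^\circ(g)$ and $\Pi_{\ee}\xi$ are independent of $Z$. In particular,
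\begin{equation}\label{eq:oraclescore}
\E\{\psi^*S(g)\}=z'\phi(z')\,\ee'A(g)\ee .
\end{equation}

\emph{Proof of (a).} For complex $|s|\le2T^{-1/2}$ let $A_s=A(f^{(s)}/f_*-1)$, which has operator norm $O(T^{-1/2})$. The likelihood ratio
\[
\mathcal L_s=\det(I+A_s)^{-1/2}\exp(\xi'Q_s\xi),\qquad Q_s=\tfrac12\{I-(I+A_s)^{-1}\},
\]
is holomorphic in $s$, and $\E(\psi\mathcal L_s)$ is a holomorphic extension of $\alpha_{f^{(s)}}(\psi)$. The first order terms in $\tr Q_s-\frac12\log\det(I+A_s)$ cancel, so this quantity is $O(1)$. Thus, with $Q=\Rea Q_s$,
\[
|\mathcal L_s|\le C\exp(\xi'Q\xi-\tr Q).
\]
For $r=1,3$, multiplying the density of $\xi$ by $\exp\{r(\xi'Q\xi-\tr Q)\}$ gives a bounded multiple of the $N(0,(I-2rQ)^{-1})$ density. Under that law $Z$ has a bounded density. Lemma~\ref{lem:corr}a, with $X=|\mathcal L_s|$ and $\mu=\sqrt{\ell/T}$, therefore gives $|\E(\chi\mathcal L_s)|\le C\sqrt{\ell/T}$. Moreover,
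\[
\E(\psi^*\mathcal L_s)=2\Phi\big(-z'(1+\ee'A_s\ee)^{-1/2}\big)=\alpha'+O(T^{-1/2}).
\]
The first equality is direct for real $s$ and follows by analytic continuation for complex $s$. Since $\psi=\psi^*-\chi$, this proves (a).

\emph{Proof of (b), Step 1: a power series that is small on $E'_j$.} Let $S_h=S(2\cos h\lambda)$ and
\[
w_h=\E(\psi S_h),\qquad w(a)=\sum_{h\ge1}w_ha^{h-1}.
\]
By \eqref{eq:split}, the variable $X=|S_h|/\sqrt T$ satisfies $\E(X+X^3\mid Z=x)\le C(1+x^6)$, uniformly in $h$. Lemma~\ref{lem:corr}a with $\mu=\sqrt{\ell/T}$ gives $|\E(\chi S_h)|\le C\sqrt\ell$. Together with \eqref{eq:oraclescore}, this yields
\begin{equation}\label{eq:coef}
|w_h|\le C\sqrt\ell\qquad\text{for all }h\ge1 .
\end{equation}
Hence $w$ is holomorphic in the unit disc. The derivative $F_G'(0)$ equals $w(a)$ for $G=G_a\in\mathcal G_1$, and it equals $2\Rea\{uw(a)\}$ for $G=uG_a+\bar uG_{\bar a}$. The hypothesis of (b) therefore says that
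\begin{equation}\label{eq:small}
|w|\le C\ell e^{-\ell}\quad\text{on }E_j' .
\end{equation}

\emph{Step 2: continuation toward frequency zero.} Let $\omega$ be the harmonic measure of $E_j'$, and fix $0<\nu<\nu_j(\rho')$. We claim that for some $r\in(\rho',1)$,
\begin{equation}\label{eq:margin}
\varepsilon_0:=\min_{|a|=r}\big\{\omega(a)-\nu\Rea(1/a-1)\big\}>0 .
\end{equation}
Where $\Rea(1/a)\le1$, the expression in braces is positive because $\omega>0$. The remaining points satisfy $\cos(\arg a)>r$, so they tend to $1$ as $r\uparrow1$. By reflection, $\omega$ is smooth up to the unit circle. At those points we thus have $\omega(a)=(1-r)\{\nu_j(\rho')+o(1)\}$, while $\Rea(1/a-1)\le(1-r)/r$. This proves \eqref{eq:margin} for $r$ close to one.

Fix such an $r$, and choose $r_1\in(r,1)$ so that $\omega\le\varepsilon_0/2$ on $|a|=r_1$. The function $\log|w|+\ell(\omega-\varepsilon_0/2)$ is subharmonic on $\{|a|<r_1\}\setminus E_j'$. By \eqref{eq:coef} and \eqref{eq:small}, it is at most $\log(C\ell)$ on the boundary of this domain. The maximum principle, as in the classical two-constants theorem, gives
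\begin{equation}\label{eq:two}
|w(a)|\le C\ell\exp\big[-\ell\{\omega(a)-\varepsilon_0/2\}\big]\qquad\text{on }|a|=r .
\end{equation}

Let $n=\nu\ell$, let $\varpi_h$ be the probability that a Poisson variable with mean $n$ is at least $h$, and put
\[
g(\lambda)=2\sum_{h\ge1}\varpi_h\cos h\lambda .
\]
The coefficient of $a^{h-1}$ in $w(a)/(1-a)$ is $w_1+\dots+w_h$. The coefficient of $a^{-h}$ in $e^{n(1/a-1)}$ is the Poisson probability of $h$. Hence
\[
\E\{\psi S(g)\}=\sum_{h\ge1}\varpi_hw_h=\frac1{2\pi i}\oint_{|a|=r}\frac{w(a)}{1-a}\,e^{n(1/a-1)}\,da .
\]
By \eqref{eq:margin} and \eqref{eq:two},
\begin{equation}\label{eq:orth}
|\E\{\psi S(g)\}|\le C\ell e^{-\varepsilon_0\ell/2}\to0 .
\end{equation}
Thus $\psi$ is insensitive to a spectral peak of width about $1/n$ at frequency zero, although such a peak does not belong to the model.

\emph{Step 3: the oracle is sensitive to this peak.} We have
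\[
g(0)=\|g\|_\infty=2n,\qquad\|g\|_2^2\le2n,\qquad\sum_h|h|\,|(f_*g)_h|=O(n^2).
\]
Therefore $\one'\Sigma_{f_*g}\one=2nT\Omega+O(n^2)$. By Lemma~\ref{lem:toeplitz},
\[
\ee'A(g)\ee=\frac{\one'\Sigma^{-1}\Sigma_{f_*g}\Sigma^{-1}\one}{\one'\Sigma^{-1}\one}
=2n\big\{1+O(T^{-1/2}+n/T)\big\}.
\]
With \eqref{eq:oraclescore} and \eqref{eq:orth}, this gives $\E\{\chi S(g)\}=\{2z\phi(z)+o(1)\}n$. By \eqref{eq:split}, $S(g)-S^\circ(g)$ has $L^2$ norm $O(n)$. Lemma~\ref{lem:corr}a with $X=1$ gives $\E\chi^2\le\E|\chi|\le C\sqrt{\ell/T}\to0$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:signal}
\E\{\chi S^\circ(g)\}=\{2z\phi(z)+o(1)\}\,n .
\end{equation}

\emph{Step 4: the cost in power.} The inverse of a compression of a positive operator is dominated by the compression of its inverse, so $\Sigma^{-1}\preceq\Sigma_{1/f_*}$. Hence
\[
2\,\E S^\circ(g)^2\le\tr A(g)^2\le\tr A(g^2)\le\tr\big(\Sigma_{1/f_*}\Sigma_{f_*g^2}\big)
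=T\int\mathcal F_T\,f_*\,g^2\,\frac{d\lambda}{2\pi},
\]
where $\mathcal F_T$ is the Fej\'er mean of order $T$ of $1/f_*$. Since $\mathcal F_T\to1/f_*$ uniformly, the variable $X=S^\circ(g)/\sqrt{nT}$ has $\E X^2\le1+o(1)$. It is a centered Gaussian quadratic form, so also $\E|X|^3\le C$.

Apply Lemma~\ref{lem:corr}b with $\mu=z\Lambda'(z)\sqrt{n/T}$, which tends to zero, and use \eqref{eq:signal}:
\[
\Delta\ge\frac nT\big\{2z^2\phi(z)\Lambda'(z)-z^2\phi(z)\Lambda'(z)+o(1)\big\}=\frac nT\{z^2c_\delta+o(1)\}.
\]
Thus $\liminf D_T(\psi,f_*)/\ell\ge z^2\nu$. Letting $\nu\uparrow\nu_j(\rho')$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\ell=\ell_T$. We may assume that the lower limit is finite and pass to a subsequence that attains it. The hypotheses of Lemma~\ref{lem:core} then hold. Since $\psi_T\in\Tests(\tau)$, we have $|F_G|\le2\tau\sqrt T=2e^{-\ell}$ on $[-1,1]$.

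Let $P$ be the Taylor polynomial of $F_G$ of degree $d=\lceil2\ell\rceil$. By Lemma~\ref{lem:core}a and Cauchy's estimates, $|F_G-P|\le C\sqrt\ell\,2^{-d}\le Ce^{-\ell}$ on $[-\frac12,\frac12]$. Bernstein's inequality for algebraic polynomials gives
\[
|F_G'(0)|=|P'(0)|\le2d\max_{[-1/2,1/2]}|P|\le C\ell e^{-\ell}.
\]
By Lemma~\ref{lem:core}b, the lower limit is at least $z^2\nu_j(\rho')$. The function $\nu_j$ is continuous by Lemma~\ref{lem:nu}, so letting $\rho'\uparrow\rho$ completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:frontier} and~\ref{thm:level} and the Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
For $k=0$, combine Propositions~\ref{prop:window}b and~\ref{prop:test}a. The size distortion is $O(\tau^2)$ and the deficiency is bounded.

For $k\ge1$, the lower bound is Theorem~\ref{thm:lower} with $j=k$ and $f_*\equiv1$. For the upper bound, fix $\varepsilon>0$ and use the windows of Proposition~\ref{prop:window}c with $\ell=\ell_T$. Then $\eta T^{-1/2}=o(\tau)$. By Proposition~\ref{prop:test}a, the test lies in $\Tests(\tau)$ for large $T$, and its deficiency is at most $\{1+\varepsilon+o(1)\}z^2\nu_k(\rho)\ell_T$ uniformly on $\F$. Let $\varepsilon$ decrease to zero sufficiently slowly with $T$.
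\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
For $\psi\in\Tests_\alpha$ and $f\in\F$, monotonicity of $\beta$ and \eqref{eq:NP} give
\begin{equation}\label{eq:level}
D_T(\psi,f)\le\bar D_T(\psi,f),\qquad0\le\alpha-\alpha_f(\psi)\le\frac{c_\delta\,\bar D_T(\psi,f)}{T\Lambda(z)} .
\end{equation}

\emph{Part (a).} For the lower bound, we may restrict attention to a subsequence along which $\sup_f\bar D_T(\psi,f)=O(\log T)$. By \eqref{eq:level}, $\psi\in\Tests(\tau)$ with $\tau=C\log T/T$. Theorem~\ref{thm:lower} then applies with $\ell_T\sim\frac12\log T$.

For the upper bound, use the test of Theorem~\ref{thm:frontier} with nominal level $\alpha-1/T$ and tolerance $1/T$. Its Type 1 error rate lies in $[\alpha-2/T,\alpha]$. It therefore has level $\alpha$, and $\bar D_T=D_T+O(1)$.

\emph{Part (b), lower bound.} Take $f_*\equiv1$, $j=k$ and $\ell=\frac14\log T$. We may suppose that $\bar D_T(\psi,f_*)=O(\log T)$ along a subsequence. By \eqref{eq:level}, the hypotheses of Lemma~\ref{lem:core} hold, and
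\[
F_G(x)\le\sqrt T(\alpha-\alpha')\le C\ell T^{-1/2}\qquad\text{for }-1\le x\le1 .
\]
Since $F_G(0)=0$, Lemma~\ref{lem:core}a gives $|F_G(x)-xF_G'(0)|\le C\sqrt\ell\,x^2$ for $|x|\le\frac12$. Taking $x=\pm T^{-1/4}$ yields $|F_G'(0)|\le C\ell T^{-1/4}=C\ell e^{-\ell}$. Now apply Lemma~\ref{lem:core}b, let $\rho'\uparrow\rho$, and use \eqref{eq:level}.

\emph{Part (b), upper bound.} Fix $\varepsilon>0$ and take the windows of Proposition~\ref{prop:window}c with $\ell=\frac14\log T$, so that $\eta\le T^{-1/4}$ for large $T$. Apply Lemma~\ref{lem:ideal} with $\tau=1/T$ and nominal level $\alpha-1/T$, and write $z_T=z_{\alpha-1/T}$. The infeasible test then has Type 1 error rate $\alpha-1/T+O(T^{-2})$. Put
\[
s^2=\sum_{h=1}^J(\gamma_h/\gamma_0)^2,\qquad\hat s^2=\sum_{h=1}^J(\hat\gamma_h/\hat\gamma_0)^2 ,
\]
and let $\psi$ reject when $\sqrt T|\bar y|$ exceeds
\[
t=z_T\{W(\hat f^{\,\iota})\}^{\iota/2}+\zeta_T(\hat f)+V,\qquad
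V=\hat\gamma_0^{1/2}\left\{\frac{T\hat s^2-J}{\sqrt T}+\frac{(\log T)^{3/4}}T\right\}.
\]
This test is scale invariant, so we again take $\sigma=1$. The constant spectrum $\gamma_0$ belongs to $\F$, and Lemma~\ref{lem:fit} gives $\|f-\gamma_0\|_\infty\le Cs$. Since $W^c$ vanishes on constants, $|W^c(f^\iota)|\le C\eta s$. Thus, on $\A$,
\begin{equation}\label{eq:pen}
t-t^\circ=V+O(T^{-1/4}s),\qquad|\hat s-s|\le CT^{-0.45}.
\end{equation}

Suppose first that $s\ge T^{-0.4}$. On $\A$ we have $V\ge c\sqrt T s^2\ge cT^{0.1}s$, so $t\ge t^\circ$. Hence $\alpha_f(\psi)\le\alpha$ for large $T$.

Now suppose that $s<T^{-0.4}$, so that $|V|\le CT^{-0.3}$ on $\A$. Put
\[
x=1+Ts^2,\qquad\mu=\sqrt Ts^2+(\log T)^{3/4}/T .
\]
For $1\le h\le J$, the error $\hat\gamma_h/\hat\gamma_0-\gamma_h/\gamma_0$ equals the quadratic form $(\hat\gamma_h-\hat\gamma_0\gamma_h/\gamma_0)/\gamma_0$, up to a term that is $O(1/T)$ in every $L^r$. It therefore has mean $O(1/T)$ and is $O(T^{-1/2})$ in every $L^r$. Because $\Sigma_f/\gamma_0=I+O(s)$ in operator norm, its second moment is $T^{-1}\{1+O(s+T^{-1/2})\}$. It follows that
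\[
\E_fV=\gamma_0^{1/2}\mu+O(x/T),\qquad(\E_f|V|^3)^{1/3}=O(x/\sqrt T).
\]
Combine these bounds with \eqref{eq:pen}, the second line of \eqref{eq:Psi}, Lemma~\ref{lem:ideal} and the Cauchy--Schwarz inequality. The result is
\[
\alpha_f(\psi)=\alpha-\frac1T-2\phi(z_T)\Big(\frac{\gamma_0}{\Omega}\Big)^{1/2}\mu
+O\Big(T^{-1/4}s+\frac{x^2}T+\frac{x\sqrt{\log T}}T\Big).
\]
Each error term is $o(\mu)$, uniformly in $f$. For the first, $T^{-1/4}s=(\sqrt Ts^2\cdot T^{-1})^{1/2}\le\mu(\log T)^{-3/8}$. For the second, $x^2/T\le2/T+2T^{-0.3}\sqrt Ts^2$. The third equals $(1/T+s^2)\sqrt{\log T}$. Hence $\alpha_f(\psi)\le\alpha$ in this case too, and $\psi\in\Tests_\alpha$ for large $T$.

At $f\equiv1$ we have $s=0$. The last display then gives $\alpha-\alpha_f(\psi)=o(\log T/T)$, and $t-t^\circ=V$ is $O(T^{-1/2})$ in $L^3$. By \eqref{eq:NP}, Lemma~\ref{lem:threshold} and Lemma~\ref{lem:ideal}b,
\[
\bar D_T(\psi,f)=\frac T{c_\delta}\big[\Delta_f(\psi;\alpha)+\Lambda(z)\{\alpha-\alpha_f(\psi)\}\big]\le z^2N+o(\log T).
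\]
Since $N\sim\frac14(1+\varepsilon)\nu_k(\rho)\log T$ and $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plugin}]
Let $\tau_T$ be the larger of $1/T$ and $\sup_f|\alpha_f(\psi_T)-\alpha|$. If the conclusion fails, then $\ell_T\to\infty$ along a subsequence, while $\ell_T\le\frac12\log T$. Theorem~\ref{thm:lower} with $j=1$ then contradicts the bounded deficiency.

At $f\equiv1$ we have $Z=\sqrt T\bar y$. The function $\{\Lambda(x)-\Lambda(z)\}\phi(x)$ is Lipschitz and vanishes at $z$. For the plug-in test, conditioning on the residuals therefore gives
\[
\Delta_f(\psi;\alpha)\le C\,\E_f(\check\Omega^{1/2}-1)^2\le C\,\E_f(\check\Omega-1)^2=O(1/T).
\]
Its deficiency is bounded by \eqref{eq:NP2}. By \eqref{eq:pilot}, $\tilde f(0)$ has mean squared error $O(1/T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lugsail} and Remark~\ref{rem:source}]
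The weights $\kappa_h=\kappa(h/M)$ decrease from one to zero, so they form a lag window. They satisfy $N\sim M\int_0^1\kappa^2=2M/3$. Take $\iota=1$. Since $M\le H$ for large $T$, the SV estimator is $W(\hat f)$. Lemma~\ref{lem:fit} gives $\eta\le C\rho_1^{M/2}$, which is $o(\tau)$ when $\rho_1$ is close enough to $\rho$. The corollary now follows from Proposition~\ref{prop:test}b and Theorem~\ref{thm:frontier}.

For the remark, use Lemma~\ref{lem:ideal} with $\tau=1/T$ and $\zeta_T=0$. On $\A$, the threshold of the lugsail test is
\[
\{z+O(M/T)\}\,W(\hat f)^{1/2}=t^\circ-\frac{zW^c(f)}{2\sqrt\Omega}+O(T^{-0.8}).
\]
The second line of \eqref{eq:Psi} and Lemma~\ref{lem:ideal}a give the stated Type 1 error rate.
\end{proof}

\end{document}
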